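\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}

\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mbr}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for Alternating Direction\\
Matrix Completion with Nonnegative Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
This paper gives a short proof of the convergence theorem of Xu, Yin, Wen and
Zhang for their alternating direction algorithm for nonnegative matrix
factorization and completion. The theorem says that accumulation points are KKT
points if the multipliers are bounded and have square-summable increments. The
original proof uses a lower bound on the augmented Lagrangian and five
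strong-convexity estimates to show that the primal steps vanish, and then takes
limits in each update formula. Our proof needs none of these steps. It follows
one continuous function, the amount by which a primal sweep lowers the augmented
Lagrangian, and one telescoping sum shows that this function is zero at every
accumulation point. As a supplement, we show that the multipliers need not be
assumed bounded, and that for bounded primal iterates it is enough for the
multiplier increments to tend to zero.

\section{Introduction}
This paper concerns a convergence theorem for the following problem.

\begin{definition}[Nonnegative matrix factorization and completion, NMFC]
Let the entries of a nonnegative matrix $M\in\mbr^{m\times n}$ be known on an
index set $\Omega$, and let $q$ be a positive integer. The NMFC model is
\begin{equation}\label{nmfc}
\min\left\{\|\mcp_\Omega(XY-M)\|_F^2:\
X\in\mbr^{m\times q},\ Y\in\mbr^{q\times n},\ X\ge0,\ Y\ge0\right\}.
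\end{equation}
\end{definition}

Here inequalities are entrywise, and $\mcp_\Omega$ keeps the entries indexed by
$\Omega$ and sets the others to zero. Xu, Yin, Wen and Zhang \cite{XYWZ}
proposed an alternating direction method (ADM) for \eqref{nmfc}, extending
Zhang's algorithm \cite{Zhang} for fully observed matrices. Their main theorem
\cite[Theorem 2.1]{XYWZ} gives conditions on the multipliers under which every
accumulation point is a KKT point. It does not require large penalty parameters
or bounded primal iterates.

We prove this theorem in its full generality by a simpler argument. The proof in
\cite{XYWZ} has five stages:
\begin{enumerate}
\item[(i)] completing squares to bound the augmented Lagrangian from below;
\item[(ii)] deriving a sufficient-decrease estimate for each of five primal
blocks;
\item[(iii)] summing these estimates to show that the primal steps tend to zero;
\item[(iv)] rearranging the updates to obtain six limit relations;
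\item[(v)] recovering signs and complementarity from the projection formulas by
an entrywise case analysis.
\end{enumerate}
Only a summation remains in our proof. The conclusion is about accumulation
points, so we fix one at the start. The Lagrangian has a finite limit along the
corresponding subsequence, which makes (i) unnecessary. We then run one primal
sweep \emph{from the accumulation point itself} and find that it does not lower
the Lagrangian. The point therefore minimizes the Lagrangian in each block, and
the optimality conditions of the five blocks are the KKT conditions. No step
length is estimated, and the closed forms of the primal updates matter only
because they are continuous.

\subsection{Related Analyses}
The closest work is \cite{XYWZ}, whose proof is the only earlier one of this
theorem that we know. We keep its use of the augmented Lagrangian as a merit
function and its one-line computation of the effect of a multiplier update.
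Testing a continuous descent map at an accumulation point is the idea behind
Zangwill's convergence theorem \cite{Zangwill}, and uniqueness of block
minimizers is a classical tool for coordinate descent; see \cite{Zangwill} and
\cite[Section 2.7]{Bertsekas}. Those results concern monotone methods, whereas
the Lagrangian can increase along ADM iterates. Our contribution is to apply the
idea to the primal sweep alone, where it replaces the estimates of \cite{XYWZ}.
Our proof of their theorem invokes no result from these sources.

Later analyses of nonconvex ADM have different hypotheses. The papers
\cite{LP,HLR,WYZ,GGC} take large penalties and use smoothness to bound
multiplier increments by primal increments. This bound is not available here,
since the last two blocks carry the sign constraints. Magn\'usson et al.\
\cite{MWRF} treat two-block problems with a separable objective, assuming that
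the multipliers converge. Lin, Yang, Chen and Ma \cite{LYCM} allow two nonsmooth
blocks, given a subtransversality condition, a level-bounded objective and a
large penalty. None of these settings contains that of \cite{XYWZ}.

\subsection{Organization}
Section 2 recalls the algorithm and proves the theorem; the entire proof is in
Section 2.3. Section 3, on which that proof does not depend, weakens the
assumptions in two ways. Section 4 contains closing remarks.

\section{Algorithm and Convergence}
\subsection{Background: the split problem}
With auxiliary variables $Z$, $U$ and $V$, model \eqref{nmfc} is written in
\cite{XYWZ} as
\begin{equation}\label{split}
\begin{array}{ll}
\min & \frac12\|XY-Z\|_F^2\\[2pt]
\mathrm{s.t.} & X=U,\quad Y=V,\quad U\ge0,\quad V\ge0,\quad
\mcp_\Omega(Z-M)=0.
\end{array}
\end{equation}
Put $W=(X,Y,Z,U,V)$ and $S=(W,\Lambda,\Pi)$, where $\Lambda$ and $\Pi$ are
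multipliers for the first two constraints. For penalties $\alpha,\beta>0$, and
with $\bullet$ denoting the Frobenius inner product, the augmented Lagrangian is
\begin{align*}
\mcl(S)={}&\tfrac12\|XY-Z\|_F^2+\Lambda\bullet(X-U)+\Pi\bullet(Y-V)\\
&+\tfrac\alpha2\|X-U\|_F^2+\tfrac\beta2\|Y-V\|_F^2 .
\end{align*}
It is a strictly convex quadratic in each of the five blocks of $W$. The other
three constraints, each of which involves a single block, define the closed set
\[
\mcc=\{S:\ \mcp_\Omega(Z-M)=0,\ U\ge0,\ V\ge0\}.
\]

\subsection{The Algorithm}
An iteration begins with a \emph{primal sweep}, which minimizes $\mcl$ exactly
in $X$, $Y$, $Z$, $U$ and $V$ in turn, each block being subject to its own
constraint in $\mcc$. A multiplier step of length $\gamma$ follows. Writing
$\mcp_+$ for the entrywise positive part, the updates are
\begin{subequations}\label{adm}
\begin{align}
X_{k+1}&=(Z_kY_k^\top+\alpha U_k-\Lambda_k)(Y_kY_k^\top+\alpha I)^{-1},
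\label{admX}\\
Y_{k+1}&=(X_{k+1}^\top X_{k+1}+\beta I)^{-1}(X_{k+1}^\top Z_k+\beta V_k-\Pi_k),
\label{admY}\\
Z_{k+1}&=X_{k+1}Y_{k+1}+\mcp_\Omega(M-X_{k+1}Y_{k+1}),\label{admZ}\\
U_{k+1}&=\mcp_+(X_{k+1}+\Lambda_k/\alpha),\label{admU}\\
V_{k+1}&=\mcp_+(Y_{k+1}+\Pi_k/\beta),\label{admV}\\
\Lambda_{k+1}&=\Lambda_k+\gamma\alpha(X_{k+1}-U_{k+1}),\label{admL}\\
\Pi_{k+1}&=\Pi_k+\gamma\beta(Y_{k+1}-V_{k+1}).\label{admP}
\end{align}
\end{subequations}
The range used in \cite{XYWZ} is $\gamma\in(0,1.618)$; we allow any $\gamma>0$.
The starting point is arbitrary, and $S_k\in\mcc$ for all $k\ge1$.

\subsection{Convergence}
Let $\odot$ be the entrywise product and $\Omega^c$ the complement of $\Omega$.
We call $W$ a KKT point of \eqref{split} if, for some $\Lambda$ and $\Pi$,
\begin{subequations}\label{kkt}
\begin{gather}
(XY-Z)Y^\top+\Lambda=0,\label{kktX}\\
X^\top(XY-Z)+\Pi=0,\label{kktY}\\
\mcp_{\Omega^c}(XY-Z)=0,\quad \mcp_\Omega(Z-M)=0,\label{kktZ}\\
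\Lambda\le0\le U,\quad \Lambda\odot U=0,\label{kktU}\\
\Pi\le0\le V,\quad \Pi\odot V=0,\label{kktV}\\
X=U,\quad Y=V.\label{kktF}
\end{gather}
\end{subequations}
With $R=\mcp_\Omega(XY-M)$, the KKT conditions of \eqref{nmfc} are
\begin{equation}\label{kkt0}
X,\ Y,\ RY^\top,\ X^\top R\ \ge0,\qquad
X\odot(RY^\top)=0,\qquad Y\odot(X^\top R)=0.
\end{equation}

\begin{theorem}[Xu, Yin, Wen and Zhang]\label{main}
Suppose that the multipliers $(\Lambda_k,\Pi_k)$ produced by \eqref{adm} are
bounded and that
\begin{equation}\label{sum}
\sum_{k=0}^\infty
\left(\|\Lambda_{k+1}-\Lambda_k\|_F^2+\|\Pi_{k+1}-\Pi_k\|_F^2\right)<\infty .
\end{equation}
Then every accumulation point of $\{W_k\}$ is a KKT point of \eqref{split}, and
every accumulation point of $\{(X_k,Y_k)\}$ is a KKT point of \eqref{nmfc}.
\end{theorem}

\begin{proof}
Let $T(S)$ be the result of one primal sweep from $S$, so that
$T(S_k)=(W_{k+1},\Lambda_k,\Pi_k)$, and define
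\[
D(S)=\mcl(S)-\mcl(T(S)).
\]
The function $D$ is continuous because formulas \eqref{admX}--\eqref{admV} are,
and it is nonnegative on $\mcc$ because each update is a minimization. Let
$\hat W$ be an accumulation point of $\{W_k\}$. As the multipliers are bounded,
a subsequence of $\{S_k\}$ converges to some
$\hat S=(\hat W,\hat\Lambda,\hat\Pi)\in\mcc$.

\smallskip
\emph{Step 1: $D(\hat S)=0$.} Since $\mcl$ is affine in the multipliers,
\eqref{admL} and \eqref{admP} give
\[
e_k:=\mcl(S_{k+1})-\mcl(T(S_k))
=\tfrac1{\gamma\alpha}\|\Lambda_{k+1}-\Lambda_k\|_F^2
+\tfrac1{\gamma\beta}\|\Pi_{k+1}-\Pi_k\|_F^2 .
\]
Thus $D(S_k)=\mcl(S_k)-\mcl(S_{k+1})+e_k$, and
\begin{equation}\label{tele}
\sum_{k=1}^{N-1}D(S_k)=\mcl(S_1)-\mcl(S_N)+\sum_{k=1}^{N-1}e_k .
\end{equation}
As $N\to\infty$ along the subsequence, $\mcl(S_N)\to\mcl(\hat S)$, so the right
side has a finite limit by \eqref{sum}. The terms on the left are nonnegative.
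Hence $D(S_k)\to0$, and $D(\hat S)=0$ by continuity.

\smallskip
\emph{Step 2: $\hat S$ satisfies \eqref{kkt}.} Since $D(\hat S)=0$, none of the
five minimizations in the sweep from $\hat S$ lowers $\mcl$. Each has a unique
minimizer, so none moves its block. Every block of $\hat W$ therefore minimizes
$\mcl$ when the other variables are held at $\hat S$. Moreover, $e_k\to0$ means
that $X_k-U_k\to0$ and $Y_k-V_k\to0$, which gives \eqref{kktF}. The penalty
terms then have zero gradient at $\hat S$, and the gradients of $\mcl$ in
$X,Y,Z,U,V$ are
\[
(\hat X\hat Y-\hat Z)\hat Y^\top+\hat\Lambda,\quad
\hat X^\top(\hat X\hat Y-\hat Z)+\hat\Pi,\quad
\hat Z-\hat X\hat Y,\quad -\hat\Lambda,\quad -\hat\Pi .
\]
So the first-order conditions of the five block problems are exactly
\eqref{kktX}--\eqref{kktV}.

\smallskip
Finally, if $(X_k,Y_k)$ converges along a subsequence, so does $W_k$, by
\eqref{admZ} and because $X_k-U_k\to0$ and $Y_k-V_k\to0$. The limit satisfies
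\eqref{kkt}. There $XY-Z=R$ by \eqref{kktZ}, and eliminating $U,V,\Lambda,\Pi$
gives \eqref{kkt0}.
\end{proof}

The corollary stated in \cite{XYWZ}, which does not assume \eqref{sum}, follows
in the same way.

\begin{corollary}
If $\{S_k\}$ converges, its limit $\hat S$ satisfies \eqref{kkt}.
\end{corollary}

\begin{proof}
Here $e_k\to0$, so $D(\hat S)=\lim_k\,(\mcl(S_k)-\mcl(S_{k+1})+e_k)=0$. These
two facts are all that Step 2 uses.
\end{proof}

\section{Further Results}
The proof of Theorem \ref{main} uses boundedness of the multipliers only to
select a convergent subsequence, and it uses more than $e_k\to0$ only in
\eqref{tele}. We now relax each of these requirements.

\subsection{Boundedness of the Multipliers}
\begin{theorem}\label{bounded}
If the increments $\Lambda_{k+1}-\Lambda_k$ and $\Pi_{k+1}-\Pi_k$ are bounded,
then $(\Lambda_k,\Pi_k)$ is bounded along every subsequence along which $W_k$ is
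bounded. In particular, \eqref{sum} alone implies both conclusions of
Theorem \ref{main}.
\end{theorem}

\begin{proof}
Let $k$ run through such a subsequence. By \eqref{admL} and \eqref{admP}, the
matrices $E_k=X_{k+1}-U_{k+1}$ and $F_k=Y_{k+1}-V_{k+1}$ are bounded. Since
$(A-\mcp_+(A))\bullet\mcp_+(A)=0$ for every $A$, updates \eqref{admU} and
\eqref{admV} give
\[
(\Lambda_k+\alpha E_k)\bullet U_{k+1}=0,\qquad
(\Pi_k+\beta F_k)\bullet V_{k+1}=0 .
\]
Updates \eqref{admX} and \eqref{admY} can be written as
\begin{align*}
U_{k+1}(Y_kY_k^\top+\alpha I)+(\Lambda_k+\alpha E_k)
&=(Z_k-E_kY_k)Y_k^\top+\alpha U_k,\\
(X_{k+1}^\top X_{k+1}+\beta I)V_{k+1}+(\Pi_k+\beta F_k)
&=X_{k+1}^\top(Z_k-X_{k+1}F_k)+\beta V_k .
\end{align*}
The right side $B_k$ of the first equation is bounded. Taking the inner product
of that equation with $U_{k+1}$ gives $\alpha\|U_{k+1}\|_F\le\|B_k\|_F$. So
$U_{k+1}$ and $X_{k+1}$ are bounded, and the equation then bounds $\Lambda_k$.
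The right side of the second equation is now bounded too, and the same argument
bounds $V_{k+1}$ and $\Pi_k$. Under \eqref{sum}, this supplies the convergent
subsequence of $\{S_k\}$ used in the proof of Theorem \ref{main}.
\end{proof}

\subsection{Square Summability}
For bounded primal iterates, \eqref{sum} can be replaced by a condition that is
also necessary. We use Sard's theorem \cite{Sard}: the values that a $C^\infty$
function $\mbr^d\to\mbr$ takes at its critical points form a set of Lebesgue
measure zero. Its use to exclude oscillation of a merit function is borrowed
from stochastic approximation; see Bena\"{\i}m \cite{Benaim}.

\begin{theorem}
Let $\{W_k\}$ be bounded. All its accumulation points are KKT points of
\eqref{split} if and only if $\Lambda_{k+1}-\Lambda_k\to0$ and
$\Pi_{k+1}-\Pi_k\to0$.
\end{theorem}

\begin{proof}
If all accumulation points satisfy \eqref{kktF}, then $X_k-U_k\to0$ and
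$Y_k-V_k\to0$ by compactness, so the multiplier increments tend to zero.

Conversely, let the increments tend to zero. Then $e_k\to0$, and $\{S_k\}$ is
bounded by Theorem \ref{bounded}. The bounded sequence $\ell_k=\mcl(S_k)$
satisfies $D(S_k)=\ell_k-\ell_{k+1}+e_k$. If it converges, then $D(S_k)\to0$,
and Step 2 in the proof of Theorem \ref{main} finishes the argument.

Otherwise, take any $c$ with $\liminf\ell_k<c<\limsup\ell_k$. Infinitely many
$k\ge1$ satisfy $\ell_k\le c<\ell_{k+1}$, and for these
\[
D(S_k)+(c-\ell_k)<e_k,
\]
with both terms on the left nonnegative. An accumulation point $\hat S$ of these
iterates has $D(\hat S)=0$ and $\mcl(\hat S)=c$. By Step 2 it satisfies
\eqref{kkt}. Hence $(\hat X,\hat Y)$ satisfies \eqref{kkt0} and
$f(\hat X,\hat Y)=c$, where $f(X,Y)=\frac12\|\mcp_\Omega(XY-M)\|_F^2$. By
complementarity, $(\hat X,\hat Y)$ is a critical point of the restriction of $f$
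to the coordinate subspace given by its nonzero entries. There are finitely many
coordinate subspaces, and the zero subspace contributes one value. By Sard's
theorem all such $c$ lie in a fixed set of measure zero, yet they fill an
interval. This is a contradiction.
\end{proof}

\section{Conclusions}
The convergence theorem of Xu, Yin, Wen and Zhang rests on continuity of the
primal sweep, uniqueness of the block minimizers, and the identity \eqref{tele}.
No quantitative descent estimate is needed. Like the original theorem, the
results here are conditional: they do not determine the parameters and starting
points for which the multiplier increments tend to zero.

\end{document}
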